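# Lipschitz approximation of uniformly continuous vector fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, every uniformly continuous vector field is a uniform limit of Lipschitz fields. We determine when this remains true on a finite-dimensional Hadamard manifold, where both notions are defined by parallel transport. We give an exact formula, in terms of holonomy, for the distance from a uniformly continuous field to the Lipschitz fields. In dimension two, we characterize by their curvature the manifolds on which this distance is always zero. Approximation is possible, and can be made to preserve monotonicity, for all uniformly continuous fields if the isometry group is cocompact, and for the bounded ones if the curvature is bounded below. In general it fails. One surface carries a strongly monotone, uniformly continuous field but no nonzero monotone Lipschitz field. On another, a bounded monotone field is a uniform limit of Lipschitz fields but not of monotone Lipschitz fields.

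**MSC:** 47H05, 53C20, 53C29, 41A30, 65K15

**Keywords:** Variational inequality problem; Uniformly continuous vector field; Lipschitz approximation; Holonomy; Hadamard manifold

## 1. Introduction

Let $\mathbb D$ be a nonempty, closed, and convex subset of a Hadamard manifold $\mathcal B$, and let $\mathsf F$ be a vector field on $\mathbb D$. The variational inequality problem, formulated in this setting by Németh [1], asks for $w\in\mathbb D$ with
$$\langle \mathsf Fw,\exp_w^{-1}y\rangle\ge0,\quad\forall y\in\mathbb D. \tag{1.1}$$
Proximal and extragradient methods for (1.1) have been studied by many authors; see, e.g., [2–4]. Lipschitz continuity of $\mathsf F$ is a standard hypothesis for explicit methods. It is often imposed on all of $\mathcal B$, as in [4].

Tan, Abass, Li and Oyewole [5] recently proposed two double inertial algorithms for fields that are only uniformly continuous. For this purpose they carried over to manifolds an observation of Vanderbei [6], that uniform continuity is "almost" Lipschitz continuity: for each $\varepsilon>0$ there is $M$ such that
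$$\|P_{q,p}\mathsf Fp-\mathsf Fq\|\le M\,d(p,q)+\varepsilon,\quad\forall p,q\in\mathbb D. \tag{1.2}$$
In Euclidean and Hilbert spaces, the word "almost" can be taken literally. A map satisfying (1.2) is a uniform limit of Lipschitz maps [7, Chapter 2]. This leads to the following question.

*Is a uniformly continuous vector field on a Hadamard manifold always a uniform limit of Lipschitz fields? If it is monotone, can the approximating fields be chosen monotone?*

The closest earlier results concern functions or assume curvature bounds. Uniformly continuous real functions on a length space are uniform limits of Lipschitz functions [8]. Azagra and Ferrera [9] approximated bounded uniformly continuous functions by functions with Lipschitz gradient, assuming bounded curvature and positive injectivity and convexity radii. Li, López, Martín-Márquez and Wang [10] developed resolvents and Yosida approximations of monotone fields. In the opposite direction, uniformly negative curvature excludes strongly convex functions with globally Lipschitz gradient [11, 12]. To our knowledge, the question above has not been studied.

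We answer it as follows. All manifolds are finite-dimensional, and $\mathbb D=\mathcal B$ in items 2–4.

1. On every Hadamard manifold, the distance from a uniformly continuous field to the Lipschitz fields is determined exactly by the action of holonomy on its individual values (Theorem 3.1).
2. On a surface, this distance depends only on $\|\mathsf F\|$ and the total curvature of balls (Theorem 3.2). We characterize the surfaces on which it always vanishes (Theorem 3.3).
3. Both answers are affirmative for bounded fields if the curvature is bounded below. They are affirmative for all uniformly continuous fields if the isometry group is cocompact (Theorem 3.4 and Corollary 3.1). This covers hyperbolic spaces and positive definite matrices with the affine-invariant metric.
4. Both answers are negative in general. The distance can be infinite even when the curvature is arbitrarily small (Theorem 4.1), or when the modulus of continuity is only slightly worse than linear (Theorem 4.2). Monotone approximation can fail even when Lipschitz approximation is possible (Theorem 4.3).

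Thus the class of fields considered in [5] can be strictly larger than the uniform closure of its Lipschitz members.

Several of our tools have precedents. Solórzano [13] measured holonomy against the length of loops, and Sbierski [14] used holonomy to obstruct Lipschitz extensions of spacetime metrics. Barycenters are a classical source of Lipschitz selections [15]. The linear growth condition on measures in Section 3 is familiar from the theory of bounded solutions of $\operatorname{div}V=\mu$ [16, 17].

Section 2 collects definitions and known facts. Section 3 contains the approximation theorems, and Section 4 the counterexamples. Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $\mathcal B$ is a finite-dimensional Hadamard manifold with distance $d$ and open balls $B(x,r)$. Parallel transport along the geodesic from $p$ to $q$ is denoted by $P_{q,p}$, and $t_+=\max\{t,0\}$.

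**Definition 2.1.** The modulus of a vector field $\mathsf F$ on a convex set is
$$\omega_{\mathsf F}(t)=\sup\{\|P_{q,p}\mathsf Fp-\mathsf Fq\|:d(p,q)\le t\}.$$
The field is:

(i) *uniformly continuous*, if $\omega_{\mathsf F}(t)\to0$ as $t\to0$;

(ii) *$L$-Lipschitz*, if $\omega_{\mathsf F}(t)\le Lt$ for all $t$;

(iii) *monotone*, if $\langle\mathsf Fp,\exp_p^{-1}q\rangle+\langle\mathsf Fq,\exp_q^{-1}p\rangle\le0$ for all $p,q$, and *strongly monotone* if this sum is at most $-c\,d^2(p,q)$ for some $c>0$.

We write $\operatorname{dist}(\mathsf F,\mathrm{Lip})\in[0,\infty]$ for the infimum of $\|\mathsf F-\mathsf G\|_\infty=\sup_{x\in\mathbb D}\|\mathsf Fx-\mathsf Gx\|$ over all Lipschitz fields $\mathsf G$ on $\mathbb D$.

**Definition 2.2.** A *polygon* $\gamma$ is a path in $\mathbb D$ made of finitely many geodesic segments. Its length is $\ell(\gamma)$, and $P_\gamma$ is parallel transport along it. For $x\in\mathbb D$ and $v\in T_x\mathcal B$, let $h(v)$ be the least $M\in[0,\infty]$ such that
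$$\|P_\gamma v-v\|\le M\ell(\gamma)\quad\text{for all closed polygons }\gamma\text{ based at }x.$$

**Proposition 2.1** ([18, 19]).

(i) The distance between two geodesics is a convex function of the parameter. The map $\exp_p^{-1}$ is nonexpansive. The angles of a geodesic triangle do not exceed those of its Euclidean comparison triangle.

(ii) Suppose that the sectional curvature is at least $-k^2$. Then the covariant derivative of $q\mapsto\exp_q^{-1}p$ has norm at most $1+k\,d(p,q)$. Moreover, there is $C$ such that $\|P_\gamma-I\|\le C\ell(\gamma)^2$ for all closed polygons $\gamma$.

The last assertion is the usual bound of holonomy by curvature times area (see, e.g., [20, Section 2.2]). It is applied to the geodesic cone over $\gamma$, whose area is at most $\ell(\gamma)^2$ by (i).

On a Hadamard surface with Gaussian curvature $K$, put
$$\kappa(x,r)=\int_{B(x,r)}|K|\,dA,\qquad \hat\kappa=\min\{\kappa,1\},\qquad \rho(x)=\inf_{r>0}\frac{r}{\hat\kappa(x,r)}.$$
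The function $\rho$ is bounded away from zero on compact sets. It is finite unless the surface is flat.

Fix a smooth orthonormal frame on the surface. Relative to this frame, $P_\gamma$ is a rotation through the real angle $\beta(\gamma)$ obtained by integrating the connection form. We write $\beta(x,y)$ when $\gamma$ is the geodesic from $x$ to $y$.

**Proposition 2.2.** On a Hadamard surface the following hold.

(i) For a simple closed piecewise smooth curve $\gamma$, the number $|\beta(\gamma)|$ equals the integral of $|K|$ over the enclosed region. If $\gamma$ lies in a ball, so does this region.

(ii) The circle $\partial B(x,r)$ has length between $2\pi r$ and $(2\pi+\kappa(x,r))r$.

(iii) A closed walk of $N$ steps in a plane graph splits into at most $N$ simple cycles and some edges traversed back and forth. Every closed polygon becomes such a walk after finitely many vertices are inserted.

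Items (i) and (ii) follow from the Gauss–Bonnet formula [18]. For (iii), insert the intersection points and repeatedly remove the first loop that closes.

**Lemma 2.1** ([5, Lemma 2.1], [6]). A uniformly continuous field on $\mathbb D$ satisfies (1.2).

Indeed, subdividing a geodesic gives $\omega_{\mathsf F}(t)\le(1+t/\delta)\,\omega_{\mathsf F}(\delta)$.

**Lemma 2.2.** Let $\mathsf G$ be $L$-Lipschitz, and let $\gamma$ be a polygon or a piecewise smooth curve in $\mathbb D$ from $y$ to $x$. Then $\|P_\gamma\mathsf Gy-\mathsf Gx\|\le L\ell(\gamma)$. In particular, $h(\mathsf Gx)\le L$.

**Proof.** For a polygon, add the inequalities for its edges. For a curve, pass to the limit along inscribed polygons. □

## 3. Main results

The proof of Lemma 2.2 does not extend to (1.2), because each edge contributes a new $\varepsilon$. We first show that this is the only obstacle to Lipschitz approximation.

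**Lemma 3.1.** Let $\mathsf F$ be uniformly continuous on $\mathbb D$, let $\mathsf V$ be an arbitrary field on $\mathbb D$, and let $R,\delta>0$. Suppose that
$$\|P_\gamma\mathsf Vy-\mathsf Fx\|\le R$$
for all $x,y\in\mathbb D$ and all polygons $\gamma$ from $y$ to $x$ with $\ell(\gamma)\le\delta$. Then $\operatorname{dist}(\mathsf F,\mathrm{Lip})\le R$.

**Proof.** Fix $\varepsilon>0$, and decrease $\delta$ so that $\omega_{\mathsf F}(\delta)\le\varepsilon$. For $v\in T_x\mathcal B$ define
$$\Phi_x(v)=\inf\Big\{\|v-P_\gamma\mathsf Vy\|+\frac\varepsilon\delta\,\ell(\gamma)\Big\},\qquad w_x(v)=(\varepsilon-\Phi_x(v))_+,$$
where the infimum runs over all $y\in\mathbb D$ and all polygons $\gamma$ from $y$ to $x$. The function $w_x$ is 1-Lipschitz. By hypothesis, it vanishes outside the ball of radius $R+\varepsilon$ about $\mathsf Fx$.

The constant polygon gives $w_x(v)\ge(\varepsilon-\|v-\mathsf Vx\|)_+$. Hence the mass $m(x)=\int w_x\,dv$ is at least a constant $m_0>0$ independent of $x$. The barycenter
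$$\mathsf Gx=\frac1{m(x)}\int_{T_x\mathcal B}v\,w_x(v)\,dv$$
is therefore well defined, and $\|\mathsf Gx-\mathsf Fx\|\le R+\varepsilon$.

Let $d(x,x')\le\delta$, and identify the two tangent spaces by parallel transport. Appending the segment between $x$ and $x'$ to a polygon shows that $|w_x-w_{x'}|\le\varepsilon\,d(x,x')/\delta$. Both weights vanish outside the ball $Q$ of radius $R+2\varepsilon$ about $\mathsf Fx$. Since
$$m(x')(\mathsf Gx'-\mathsf Gx)=\int_Q(v-\mathsf Gx)\big(w_{x'}(v)-w_x(v)\big)\,dv,$$
we obtain
$$\|\mathsf Gx'-\mathsf Gx\|\le\frac{2(R+2\varepsilon)\,|Q|\,\varepsilon}{m_0\,\delta}\,d(x,x').$$
The constant does not depend on $x$ or $x'$. Subdividing geodesics extends the estimate to all pairs, so $\mathsf G$ is Lipschitz. Now let $\varepsilon\to0$. □

**Theorem 3.1.** Let $\mathbb D$ be a nonempty, closed, and convex subset of a Hadamard manifold, and let $\mathsf F$ be uniformly continuous on $\mathbb D$. Then
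$$\operatorname{dist}(\mathsf F,\mathrm{Lip})=\lim_{M\to\infty}\ \sup_{x\in\mathbb D}\ \inf\{\|\mathsf Fx-v\|:v\in T_x\mathcal B,\ h(v)\le M\}. \tag{3.1}$$
Moreover, this distance is zero if and only if for each $\varepsilon>0$ there is $M$ such that
$$\|P_\gamma\mathsf Fy-\mathsf Fx\|\le M\ell(\gamma)+\varepsilon \tag{3.2}$$
for all $x,y\in\mathbb D$ and all polygons $\gamma$ from $y$ to $x$.

**Proof.** The supremum in (3.1) is nonincreasing in $M$, so the limit exists in $[0,\infty]$. If $\mathsf G$ is $L$-Lipschitz, Lemma 2.2 shows that the supremum is at most $\|\mathsf F-\mathsf G\|_\infty$ for $M\ge L$. This proves "$\ge$".

Conversely, let $\eta$ be a finite number greater than the limit. There are $M$ and a field $\mathsf V$, not necessarily continuous, with $\|\mathsf V-\mathsf F\|_\infty\le\eta$ and $h(\mathsf Vy)\le M$ for all $y$.

Let $\gamma$ be a polygon from $y$ to $x$ with $\ell(\gamma)\le\delta$. Closing it by a geodesic gives a polygon of length at most $2\delta$, so $\|P_\gamma\mathsf Vy-P_{x,y}\mathsf Vy\|\le2M\delta$. Consequently,
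$$\|P_\gamma\mathsf Vy-\mathsf Fx\|\le2M\delta+\eta+\omega_{\mathsf F}(\delta).$$
Apply Lemma 3.1 and let $\delta\to0$ to obtain (3.1).

If (3.2) holds, Lemma 3.1 with $\mathsf V=\mathsf F$ shows that the distance is zero. The converse follows from Lemma 2.2. □

We now take $\mathbb D=\mathcal B$ and turn to surfaces, where (3.1) can be made explicit.

**Lemma 3.2.** Every uniformly continuous field $\mathsf F$ on a Hadamard surface satisfies
$$\|\mathsf Fx\|\,\hat\kappa(x,r)\le38\,\omega_{\mathsf F}(4r),\quad\forall x\in\mathcal B,\ r>0.$$

**Proof.** Write $\omega=\omega_{\mathsf F}(4r)$. We may assume that $\|\mathsf Fx\|>18\omega$. Draw eight rays from $x$ at successive angles $\pi/4$. For two adjacent rays and $0\le t\le2r$, let $T_t$ be the geodesic triangle with legs of length $t$ on these rays, and put $c(t)=\int_{T_t}|K|\,dA$.

Transporting $\mathsf Fx$ around $T_t$ gives
$$2|\sin(c(t)/2)|\,\|\mathsf Fx\|\le3\omega.$$
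Since $c$ is continuous and $c(0)=0$, it never reaches $\pi$. Hence
$$c(2r)\le\frac{3\pi\omega}{2\|\mathsf Fx\|}<\frac\pi{12}.$$

The base angles of $T_{2r}$ are at most $\pi/2$, and their sum is $3\pi/4-c(2r)$. Each is therefore at least $\pi/6$. Apply the nonexpansive map $\exp_p^{-1}$ at a base vertex $p$. It shows that every point of the base is at distance at least $2r\sin(\pi/6)=r$ from $x$. Thus the eight triangles cover $B(x,r)$, and $\kappa(x,r)\le12\pi\omega/\|\mathsf Fx\|$. □

**Theorem 3.2.** For a uniformly continuous field $\mathsf F$ on a Hadamard surface,
$$\operatorname{dist}(\mathsf F,\mathrm{Lip})=\lim_{M\to\infty}\ \sup_{x\in\mathcal B}\big(\|\mathsf Fx\|-M\rho(x)\big)_+. \tag{3.3}$$

**Proof.** On a flat surface, $h=0$ and $\rho=\infty$, so both sides vanish. Assume that the surface is not flat. By Lemma 3.2, an $L$-Lipschitz field satisfies $\|\mathsf Gx\|\le152L\rho(x)$. This proves "$\ge$".

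Suppose that $\|\mathsf F\|\le\eta+M\rho$ everywhere, with $\eta\ge0$, and fix $\varepsilon>0$. Let $\mathsf Vx$ have the direction of $\mathsf Fx$ and length $(\|\mathsf Fx\|-\eta-\varepsilon)_+$. By Lemma 2.1 there is $M'$ such that
$$\|\mathsf Vx\|\le M'\big(\rho(y)+d(x,y)\big),\quad\forall x,y. \tag{3.4}$$

Let $\gamma$ be a closed polygon at $x$ of length $\ell$. Split it as in Proposition 2.2(iii). If there are no cycles, then $P_\gamma=I$. Otherwise, let the $i$th cycle have length $\ell_i$, choose a point $x_i$ on it, and put $\rho_*=\min_i\rho(x_i)$. By Proposition 2.2(i),
$$\|P_\gamma-I\|\le\sum_i2\hat\kappa(x_i,\ell_i)\le2\ell/\rho_*.$$
Together with (3.4), this yields
$$\|P_\gamma\mathsf Vx-\mathsf Vx\|\le M'(\rho_*+\ell)\min\{2,2\ell/\rho_*\}\le4M'\ell.$$
So $h(\mathsf Vx)\le4M'$, and Theorem 3.1 gives $\operatorname{dist}(\mathsf F,\mathrm{Lip})\le\eta+\varepsilon$. □

To classify surfaces, we also need a converse to Lemma 3.2, which builds fields from curvature estimates.

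**Lemma 3.3.** Let $s>0$, and let $\Omega:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\Omega(0+)=0$ and $\sup_r\Omega(r)/(1+r)<\infty$. There is a function $\omega_0:(0,\infty)\to[0,\infty]$ with $\omega_0(0+)=0$, depending only on $s$ and $\Omega$, with the following property. Suppose that $o$ is a point of a Hadamard surface, $R\ge s$, $\kappa(o,10R)\le1$, and
$$R\,\kappa(x,r)\le\Omega(r)\quad\text{whenever }B(x,r)\subset B(o,10R).$$
Then $B(o,R)$ carries a unit vector field $\mathsf N$ with $R\,\omega_{\mathsf N}\le\omega_0$.

**Proof.** Constants $C$ depend only on $s$ and $\Omega$. Put $U=B(o,3R)$. We construct the angle of $\mathsf N$ first at large scales and then at small scales.

*Step 1: large scales.* We claim that a closed polygon $\gamma$ in $U$ with $N(\gamma)$ edges satisfies
$$R\,|\beta(\gamma)|\le C_1\big(N(\gamma)+\ell(\gamma)\big). \tag{3.5}$$
Subdivide $\gamma$ into $N'\le N(\gamma)+\ell(\gamma)/s$ edges of length at most $s$. Let $Z$ be a maximal $s$-separated subset of $U$, and move each vertex to a point of $Z$ within distance $s$. For each edge, this changes $\beta$ by the contributions of two triangles lying in a closed ball of radius $2s$. The total change is at most $2N'\Omega(2s)/R$.

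The new edges have endpoints in $Z$ and length at most $3s$. By Proposition 2.2(ii) and comparison of areas, boundedly many points of $Z$ lie within distance $6s$ of any point of $U$. Each edge therefore meets boundedly many distinct edges. After inserting the intersections, we have a closed walk in a plane graph with at most $CN'$ steps and length at most $3sN'$.

This walk splits into at most $CN'$ simple cycles. A cycle of length $l$ encloses a region inside a ball of radius $\min\{l,6R\}$ centered in $U$. It contributes at most $\Omega(l)/R\le C(1+l)/R$ to $|\beta|$. Summing proves (3.5).

For $x\in U$ put
$$\Theta_0(x)=\inf_\gamma\Big\{\beta(\gamma)+\frac{C_1}R\big(N(\gamma)+\ell(\gamma)\big)\Big\},$$
where $\gamma$ runs over polygons in $U$ from $o$ to $x$ with at least one edge, possibly degenerate. By (3.5), $\Theta_0$ is finite. It is upper semicontinuous, hence measurable. Appending one edge gives
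$$R\,|\Theta_0(y)-\Theta_0(x)-\beta(x,y)|\le C_1\big(1+d(x,y)\big). \tag{3.6}$$

*Step 2: small scales.* Choose positive radii with $r_1\le s$, $r_{k+1}\le r_k/2$, and $\Omega(2r_k)\le2^{-k}$. For $x\in B(o,R)$ and $n\ge1$, set
$$T^n_x(z_1,\dots,z_n)=\Theta_0(z_1)+\sum_{k<n}\beta(z_k,z_{k+1})+\beta(z_n,x).$$
Suppose that $z_k\in B(x,2r_k)$ for all $k$. The difference $T_x^{n+1}-T_x^n$ is the value of $\beta$ on the triangle $z_nz_{n+1}x$. Using also (3.6), we obtain
$$R\,|T^{n+1}_x-T^n_x|\le2^{-n},\qquad R\,|T^n_x-\Theta_0(x)|\le C. \tag{3.7}$$
Let $\Theta_n(x)$ be the mean of $T_x^n$ when the $z_k$ are independent and uniformly distributed in the balls $B(x,r_k)$. By (3.7), $\Theta_n$ converges to a function $\Theta$, and $R|\Theta-\Theta_n|\le2^{1-n}$.

Let $x,y\in B(o,R)$ and $t=d(x,y)\le r_n$. For $k\le n$, the balls $B(x,r_k)$ and $B(y,r_k)$ lie in $B(x,2r_k)$. By Proposition 2.2(ii), each has area at least $\pi r_k^2$, and their symmetric difference has area at most $Cr_kt$. The two product distributions therefore differ in total variation by at most $C\sum_{k\le n}t/r_k\le Ct/r_n$.

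The triangle $z_nxy$ gives $R|T_y^n-T_x^n-\beta(x,y)|\le2^{-n}$. Combining these facts with the second estimate in (3.7), we find
$$R\,|\Theta(y)-\Theta(x)-\beta(x,y)|\le5\cdot2^{-n}+Ct/r_n.$$
The unit field $\mathsf N$ with angle $\Theta$ in the fixed frame has the required modulus. □

The next theorem says that all uniformly continuous fields on a surface are approximable exactly when the $\varepsilon$ can be removed from a Vanderbei-type inequality for the curvature.

**Theorem 3.3.** For a Hadamard surface, the following are equivalent.

(a) Every uniformly continuous field is a uniform limit of Lipschitz fields.

(b) Let $B(x_j,R_j)$ be any sequence of balls with $\inf_jR_j>0$ such that, for each $\varepsilon>0$, there is $M$ with
$$R_j\,\hat\kappa(x,r)\le Mr+\varepsilon,\quad\forall j,\ \forall x\in B(x_j,R_j),\ \forall r>0. \tag{3.8}$$
Then there is $M$ with $R_j\,\hat\kappa(x_j,r)\le Mr$ for all $j$ and all $r>0$.

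The equivalence remains true if (a) is restricted to bounded fields and (b) to bounded sequences $(R_j)$.

**Proof.** Both statements hold on a flat surface, so assume that the surface is not flat. The conclusion of (b) says that $R_j/\rho(x_j)$ is bounded.

Suppose that (a) fails for $\mathsf F$. By Theorem 3.2, there are $\eta>0$ and points $x_j$ with $\|\mathsf Fx_j\|\ge\eta+j\rho(x_j)$. Lemma 2.1 with $\varepsilon=\eta/4$ gives $c>0$ such that $\|\mathsf F\|\ge\|\mathsf Fx_j\|/2$ on $B(x_j,R_j)$, where $R_j=c\|\mathsf Fx_j\|$. On these balls, Lemma 3.2 gives
$$R_j\,\hat\kappa(x,r)\le76c\,\omega_{\mathsf F}(4r).$$
So (3.8) holds by Lemma 2.1. But $R_j/\rho(x_j)\ge cj$, and (b) fails. If $\mathsf F$ is bounded, so is $(R_j)$.

Suppose now that (b) fails. After passing to a subsequence, (3.8) holds and $R_j/\rho(x_j)\to\infty$. Applying (3.8) with $\varepsilon=\inf_jR_j/4$ gives $t\in(0,1]$ such that $\kappa(x_j,tR_j)\le1/2$ for all $j$. Replace $R_j$ by $tR_j/10$. Then (3.8) holds on $B(x_j,10R_j)$, and Lemma 3.3 applies to all the balls with common $s$ and $\Omega$. Let $\mathsf N_j$ be the resulting unit fields.

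Along a further subsequence, the balls leave every compact set. If $(R_j)$ is bounded, this follows from $\rho(x_j)\to0$. If $R_j\to\infty$, fix a point $p$ with $K(p)\ne0$. Then (3.8) forces $p\notin B(x_j,10R_j)$ for large $j$, which again gives the assertion. We may therefore take the balls to be disjoint.

Define
$$\mathsf Fx=\big(R_j-d(x,x_j)\big)\mathsf N_jx\quad\text{on }B(x_j,R_j),$$
and $\mathsf F=0$ elsewhere. Then $\omega_{\mathsf F}(r)\le2r+\omega_0(r)$, so $\mathsf F$ is uniformly continuous. It is bounded if $(R_j)$ is bounded. Since $\|\mathsf Fx_j\|=R_j$, formula (3.3) gives $\operatorname{dist}(\mathsf F,\mathrm{Lip})\ge\inf_jR_j>0$. □

We return to arbitrary dimension and consider monotonicity. The ordinary Yosida approximation [10] need not converge uniformly for unbounded fields, as the identity on $\mathbb R$ shows. We therefore apply it in one factor only.

**Theorem 3.4.** Let $\mathcal B=\mathbb R^m\times\mathcal N$, where $m\ge0$ and $\mathcal N$ is a Hadamard manifold with sectional curvature bounded below. Let $\mathsf F=(\mathsf F_1,\mathsf F_2)$ be uniformly continuous on $\mathcal B$, with bounded $\mathcal N$-component $\mathsf F_2$. Then $\mathsf F$ is a uniform limit of Lipschitz fields. If $\mathsf F$ is monotone, these fields can be chosen monotone.

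**Proof.** Put $S=\|\mathsf F_2\|_\infty$. Holonomy acts trivially on the first factor. By Proposition 2.1(ii), every closed polygon at $x$ satisfies
$$\|P_\gamma\mathsf Fx-\mathsf Fx\|\le S\min\{2,C\ell(\gamma)^2\}\le S\sqrt{2C}\,\ell(\gamma).$$
Theorem 3.1 gives the first assertion.

Now let $\mathsf F$ be monotone, and fix $\lambda>0$. For points $(a,p)$ and $(\tilde a,\tilde p)$, consider the geodesics
$$c(t)=\exp_p\big(t\,\mathsf F_2(a,p)\big),\qquad \tilde c(t)=\exp_{\tilde p}\big(t\,\mathsf F_2(\tilde a,\tilde p)\big).$$
The function $f=\frac12d^2(c,\tilde c)$ is smooth and convex, with
$$f'=-\langle\dot c,\exp_c^{-1}\tilde c\rangle-\langle\dot{\tilde c},\exp_{\tilde c}^{-1}c\rangle.$$
Monotonicity and convexity give
$$\langle\mathsf F_1(a,p)-\mathsf F_1(\tilde a,\tilde p),a-\tilde a\rangle+f'(t)\ge0,\quad\forall t\ge0. \tag{3.9}$$
For $a=\tilde a$, this implies
$$d(p,\tilde p)\le d(c(\lambda),\tilde c(\lambda)). \tag{3.10}$$

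The continuous map $(a,p)\mapsto(a,q)$, where $q=\exp_p(\lambda\mathsf F_2(a,p))$, is therefore injective. It moves points by at most $\lambda S$, so it is proper. By invariance of domain, it is a homeomorphism of $\mathcal B$. We may thus define a continuous field by
$$\mathsf G(a,q)=\big(\mathsf F_1(a,p),\,P_{q,p}\mathsf F_2(a,p)\big)=\big(\mathsf F_1(a,p),\,-\lambda^{-1}\exp_q^{-1}p\big).$$
It is monotone by (3.9) with $t=\lambda$, and $\|\mathsf G-\mathsf F\|_\infty\le\omega_{\mathsf F}(\lambda S)$.

Let $-k^2$ be a lower curvature bound. For fixed $a$ and $d(q,\tilde q)\le1$, Proposition 2.1 and (3.10) yield
$$\|P_{q,\tilde q}\exp_{\tilde q}^{-1}\tilde p-\exp_q^{-1}p\|\le\big(2+k(\lambda S+1)\big)\,d(q,\tilde q).$$
Hence $\mathsf G_2$ is Lipschitz in $q$, uniformly in $a$. This finishes the case $m=0$.

For $m>0$, take a smooth probability density $\psi$ on $\mathbb R^m$ supported in the ball of radius $\lambda$ about the origin, and put
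$$\mathsf H(a,q)=\int\psi(b-a)\,\mathsf G(b,q)\,db.$$
As an average of translates of $\mathsf G$, this field is monotone. For $\|b-a\|\le\lambda$,
$$\|\mathsf G(b,q)-\mathsf F(a,q)\|\le\omega_{\mathsf F}(\lambda S)+\omega_{\mathsf F}(\lambda).$$
The same bound holds for $\|\mathsf H-\mathsf F\|_\infty$. Since $\int\nabla\psi=0$, it also follows that $\partial_a\mathsf H$ is bounded. Thus, for some $L$, the field $\mathsf H$ is $L$-Lipschitz in $a$, and $\mathsf H_2$ is $L$-Lipschitz in $q$.

Monotonicity supplies the remaining estimate. Put $t=d(q,\tilde q)$, and apply it to $(a,q)$ and $(a+te,\tilde q)$, where $e\in\mathbb R^m$ is any unit vector. We obtain
$$0\le t\,\langle\mathsf H_1(a,\tilde q)-\mathsf H_1(a,q),e\rangle+3Lt^2.$$
So $\mathsf H_1$ is $3L$-Lipschitz in $q$, and $\mathsf H$ is Lipschitz. Finally, let $\lambda\to0$. □

**Corollary 3.1.** Suppose that the isometry group of $\mathcal B$ acts cocompactly. Then every uniformly continuous field on $\mathcal B$ is a uniform limit of Lipschitz fields. Every monotone one is a uniform limit of monotone Lipschitz fields.

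**Proof.** The curvature is bounded. By de Rham's theorem [18], $\mathcal B=\mathbb R^m\times\mathcal N$, where the parallel fields are exactly the constant fields tangent to $\mathbb R^m$. Isometries preserve this splitting.

Let $v\in T_x\mathcal B$ be a unit vector tangent to $\mathcal N$. Some geodesic triangle $\gamma$ at $x$ has $P_\gamma v\ne v$, since otherwise $y\mapsto P_{y,x}v$ would be parallel. By continuity and cocompactness, there are $c,R>0$ such that every such $v$ satisfies $\|P_\gamma v-v\|\ge c$ for some triangle with sides at most $R$. Therefore
$$c\,\|\mathsf F_2x\|\le3\,\omega_{\mathsf F}(R)<\infty,\quad\forall x,$$
and Theorem 3.4 applies. □

## 4. Counterexamples

Theorem 3.4 with $m=0$ assumes that both the field and the curvature are bounded. The first two examples show that neither assumption can be dropped.

We use polar coordinates $(r,\theta)$ about the origin $o$ of $\mathbb R^2$. Given a smooth function $\mu(r,\theta)\ge0$ vanishing for $r\le1$, consider the metric
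$$dr^2+\varphi^2d\theta^2,\qquad \varphi(r,\theta)=r+\int_0^r(r-s)\,\mu(s,\theta)\,ds.$$
It is Euclidean near $o$, and it is complete because $\varphi\ge r$. Its curvature is $K=-\mu/\varphi$. We obtain a Hadamard surface with $|K|\,dA=\mu\,dr\,d\theta$.

The smooth field $\mathsf Fx=-\exp_x^{-1}o=r\partial_r$ satisfies
$$\nabla_X\mathsf F=X+\Big(\int_0^rs\,\mu(s,\theta)\,ds\Big)\,d\theta(X)\,\frac{\partial_\theta}\varphi,$$
so it is strongly monotone. Put $\nu(\theta)=\int_0^\infty s\,\mu(s,\theta)\,ds$. A nonradial geodesic segment meets each ray from $o$ at most once. Its part in $\{r\ge1\}$ sweeps out a set of angles whose measure is at most its length. Integrating along the segment gives
$$\omega_{\mathsf F}(t)\le t+\sup_{|E|\le t}\int_E\nu\,d\theta. \tag{4.1}$$

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$. The *bump of mass $\varepsilon$* on the coordinate rectangle $Q=[R,R+a]\times[\alpha,\alpha+b]$ is
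$$\frac{\varepsilon}{ab}\,\chi\Big(\frac{r-R}a\Big)\chi\Big(\frac{\theta-\alpha}b\Big).$$
If $\mu$ equals this bump on $Q$ and $\varepsilon\le1$, transport around $\partial Q$ is a rotation through $\pm\varepsilon$. By Lemma 2.2, every $L$-Lipschitz field then satisfies
$$\|\mathsf G(R,\alpha)\|\le2L\,\ell(\partial Q)/\varepsilon. \tag{4.2}$$

**Theorem 4.1.** For each $\delta\in(0,1]$ there is a Hadamard surface with $-\delta\le K\le0$, and $K\to0$ at infinity, on which $\mathsf Fx=-\exp_x^{-1}o$ is uniformly continuous and $\operatorname{dist}(\mathsf F,\mathrm{Lip})=\infty$.

**Proof.** Let $\mu$ be the sum over $j\ge1$ of the bumps with
$$R_j=16^j/\delta,\quad a_j=4^{-j},\quad \alpha_j=2^{-j},\quad b_j=a_j/R_j,\quad \varepsilon_j=jb_j.$$
Their angular intervals are disjoint. On the $j$th rectangle $Q_j$,
$$|K|\le\frac{4j}{a_jR_j}=4j\,4^{-j}\delta\le\delta,$$
and $K=0$ off the rectangles. Since $\int\nu\le2\sum_jj4^{-j}<\infty$, (4.1) shows that $\mathsf F$ is uniformly continuous.

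We have
$$\ell(\partial Q_j)\le2a_j+(2R_j+a_j)b_j+a_j\varepsilon_j\le6a_j.$$
By (4.2), an $L$-Lipschitz field has norm at most $12LR_j/j$ at $(R_j,\alpha_j)$. The norm of $\mathsf F$ there is $R_j$, so the difference is unbounded. □

**Theorem 4.2.** Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. There is a Hadamard surface of finite total curvature on which:

(i) the strongly monotone field $\mathsf Fx=-\exp_x^{-1}o$ satisfies $\omega_{\mathsf F}(t)\le t+\omega(t)$;

(ii) every Lipschitz field tends to zero at infinity;

(iii) the only monotone Lipschitz field is zero.

**Proof.** Put $R_j=\sqrt j$. We construct $\mu$ in stages. At stage $j$, let $C_j\ge1$ be the maximum on $\{r\le R_j+1\}$ of the function $\varphi$ built from the earlier stages. Choose an integer $N_j\ge jC_j$. Add a bump of mass $\varepsilon_j=jC_ja_j$ on each rectangle
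$$[R_j,R_j+a_j]\times[2\pi i/N_j,\ 2\pi i/N_j+a_j],\qquad0\le i<N_j.$$
Here $a_j>0$ is so small that $a_j<R_{j+1}-R_j$, $a_j<2\pi/N_j$, and $\varepsilon_j\le1$. Later stages do not change the metric on $\{r\le R_{j+1}\}$.

The contribution $\nu_j$ of stage $j$ to $\nu$ is at most $2jC_j(R_j+1)$, whatever $a_j$ is. Since $\omega(t)/t\to\infty$, there is $t_j>0$, independent of $a_j$, such that
$$\int_E\nu_j\,d\theta\le2^{-j}\omega(t)\quad\text{whenever }|E|\le t \tag{4.3}$$
holds for $t\le t_j$. Also, $\int\nu_j\to0$ as $a_j\to0$. Decreasing $a_j$, we obtain (4.3) for all $t$. Now (4.1) gives (i), and the total curvature is at most $\int\nu\le\omega(2\pi)$.

Each rectangle of stage $j$ has perimeter at most $2a_j+2C_ja_j+a_j\varepsilon_j\le5C_ja_j$. By (4.2), an $L$-Lipschitz field has norm at most $10L/j$ at the points $(R_j,2\pi i/N_j)$. Every point with $R_j\le r\le R_{j+1}$ lies within distance $R_{j+1}-R_j+2\pi/j$ of one of these points. This proves (ii).

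If $\mathsf G$ is monotone and Lipschitz, then $\langle\mathsf G,\dot c\rangle$ is nondecreasing along every complete unit-speed geodesic $c$. By (ii), it tends to zero at both ends, so it vanishes identically. This proves (iii). □

On this surface, the bounded field $\mathsf F/\max\{1,r\}$ is also uniformly continuous. By (ii), its distance from the Lipschitz fields is 1.

The last example shows that monotonicity meets a second obstruction, which (3.1) does not detect.

**Theorem 4.3.** There is a Hadamard surface with the following properties.

(i) Every bounded uniformly continuous field is a uniform limit of Lipschitz fields.

(ii) Some monotone, uniformly continuous field $\mathsf F$ with $\|\mathsf F\|_\infty=1$ satisfies $\|\mathsf F-\mathsf G\|_\infty\ge1$ for every monotone Lipschitz field $\mathsf G$.

**Proof.** *Step 1: the surface.* For $j\ge1$, put $l_j=1/(10j)$ and $I_j=[j,j+l_j]$. Choose a smooth function $k_j:\mathbb R\to[0,1]$ that equals 1 on $I_j$ and is supported in $[j-l_j,j+2l_j]$. Give $\mathbb R^2$ the metric
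$$\varphi^2dx^2+dy^2,\qquad\varphi(x,y)=1+\sum_jk_j(x)\Big(\sqrt{y^2+l_j^4}-l_j^2\Big).$$
Since $\varphi\ge1$ and $K=-\varphi_{yy}/\varphi\le0$, this is a Hadamard surface. Reflection in the $x$-axis is an isometry, and that axis is a unit-speed geodesic.

In the orthonormal frame $e_1=\partial_x/\varphi$, $e_2=\partial_y$, a field $\mathsf G=ue_1+ve_2$ satisfies
$$\nabla_{e_1}\mathsf G=\frac{u_x+\varphi_yv}\varphi\,e_1+\frac{v_x-\varphi_yu}\varphi\,e_2,\qquad\nabla_{e_2}\mathsf G=u_ye_1+v_ye_2. \tag{4.4}$$
As $|\varphi_y|\le1$, unit fields with constant coefficients are 1-Lipschitz. Thus $h(\xi)\le\|\xi\|$ for every tangent vector $\xi$, and Theorem 3.1 gives (i).

*Step 2: the field.* Let $o=(0,0)$ and
$$\mathsf Fp=-\frac{\exp_p^{-1}o}{\max\{1,d(p,o)\}}.$$
This is the gradient of a convex $C^1$ function, namely the Huber function of $d(\cdot,o)$. It is therefore monotone and continuous. Write $\mathsf F=F_1e_1+F_2e_2$.

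Take distinct $p,\tilde p$ outside $B(o,1)$ with $\delta=d(p,\tilde p)\le1$. Let $c,\tilde c$ be the unit-speed geodesics from these points to $o$. Points at the same fraction of the two segments are at distance at most $\delta$, and the lengths of the segments differ by at most $\delta$. Hence $d(c(t),\tilde c(t))\le2\delta$ for $0\le t\le1$.

The coordinate $y$ has gradient $e_2$ and Hessian of norm at most 1. Taylor's formula along $c$ and $\tilde c$ gives
$$t\,|F_2(p)-F_2(\tilde p)|\le3\delta+t^2.$$
With $t=\sqrt\delta$, we get $|F_2(p)-F_2(\tilde p)|\le4\sqrt\delta$. By compactness near $o$, the function $F_2$ is uniformly continuous on the whole surface. So is $|F_1|=(\|\mathsf F\|^2-F_2^2)^{1/2}$. If $F_1$ has opposite signs at two points, it vanishes on the segment joining them. Hence $F_1$ is uniformly continuous too. Since the frame is Lipschitz, $\mathsf F$ is uniformly continuous.

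*Step 3: a supposed approximation.* Assume that $\mathsf G=ue_1+ve_2$ is monotone and $L$-Lipschitz, with $L\ge1$ and $\|\mathsf F-\mathsf G\|_\infty\le1-a$ for some $a\in(0,1]$. Averaging $\mathsf G$ with its reflection preserves these properties, so we may assume that $v(x,0)=0$.

The function $f(x)=u(x,0)$ is nondecreasing. Since $\mathsf F(x,0)=e_1$ for $x\ge1$, we have $a\le f\le2$ on $[1,\infty)$. Put
$$A=u_x+\varphi_yv,\qquad W=\varphi u_y+v_x-\varphi_yu.$$
Almost everywhere, $\nabla\mathsf G$ exists, has norm at most $L$, and has positive semidefinite symmetric part. By (4.4),
$$A\ge0,\qquad0\le v_y\le L,\qquad|u_y|\le L,\qquad W^2\le4\varphi LA. \tag{4.5}$$

Define $\tau\in(0,1)$ by $8L\sqrt\tau=a/8$. We claim that, for all large $j$,
$$\Delta_j:=f(j+3l_j)-f(j)\ge\tfrac12a\tau l_j. \tag{4.6}$$
Since $\sum_jl_j=\infty$, this contradicts $f\le2$ and proves (ii).

*Step 4: proof of (4.6).* Write $l=l_j$ and $H=\tau l$. We may assume that $\Delta_j\le H$, since otherwise (4.6) holds. On $Q=[j,j+3l]\times[0,H]$,
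$$1\le\varphi\le1+H\le2,\qquad0\le\varphi_y\le1,\qquad0\le v\le LH,\qquad|u(x,y)-f(x)|\le LH.$$
Integrating first in $x$, we obtain
$$\int_QA\,dx\,dy\le H(\Delta_j+2LH+3lLH)\le4LH^2.$$

Let $I$ be either $I_j$ or $I_j+2l$, and let $[\,\cdot\,]_I$ denote the mean over $I\times[0,H]$ with respect to $dx\,dy$. By (4.5), $[W^2]_I\le32L^2\tau$. Also, $|[v_x]_I|\le L\tau$ and $|(\varphi-1)u_y|\le L\tau$. Therefore
$$\big|[u_y]_I-[\varphi_yu]_I\big|\le8L\sqrt\tau=a/8.$$
Above $I_j+2l$ we have $\varphi_y=0$. Above $I_j$ we have $\varphi(x,H)-\varphi(x,0)\ge H-l^2$, so for large $j$,
$$[\varphi_yu]_{I_j}\ge(a-LH)(1-l/\tau)=a-o(1).$$
Subtracting the two estimates for $[u_y]_I$ gives
$$\frac1{lH}\int_{I_j}\Big(u(x,H)-u(x+2l,H)+f(x+2l)-f(x)\Big)dx\ge\frac{3a}4-o(1).$$

Finally, $A\ge0$ implies $u_x\ge-LH$ almost everywhere in $Q$. By continuity, $u(x,H)-u(x+2l,H)\le2lLH$ for $x\in I_j$. The left side of the last display is thus at most $2lL+\Delta_j/H$. Since $l\to0$, (4.6) follows. □

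**Remark 4.1.** Taking products with $\mathbb R^{n-2}$ gives the same failures of approximation in every dimension $n\ge2$. Indeed, restricting a field to a surface slice and projecting it onto that slice preserves Lipschitz continuity and monotonicity. The fields in our examples are locally Lipschitz, so the obstructions concern approximation on the whole manifold and disappear on compact sets.

## 5. Conclusions

On a Hadamard manifold, Vanderbei's inequality along geodesics does not imply approximation by Lipschitz fields. The condition that does is the same inequality along all polygons, and (3.1) gives the exact error of best approximation. For surfaces, we expressed this error through curvature and characterized those on which it always vanishes. Monotone approximation holds for all uniformly continuous monotone fields on cocompact manifolds, and for the bounded ones under a lower curvature bound.

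For monotone approximation on a general manifold, we have given sufficient conditions and a counterexample, but not a full characterization. Theorem 4.3 shows that such a characterization needs more than formula (3.1). Approximation that preserves only pseudomonotonicity is not treated here.
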